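# A Complete Equational Theory for String Diagrams of Stochastic Parity Games, with Polynomial Derivations for Closed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two open games are contextually equivalent if either can replace the other in any larger game without changing its value. We axiomatise this equivalence for finite turn-based stochastic parity games with rational probabilities. The axioms form finitely many schemes, parametrised by priorities and probabilities, and each rewrites a bounded number of nodes. For games without random nodes, contextual equivalence is equality of Watanabe's Pareto fronts, so we obtain the axiomatisation that was left open for that semantics.

We also bound the length of derivations. Every such stochastic game without exits can be rewritten to its value in polynomially many steps, using numbers of polynomial length. Two equivalent games without random nodes, of size at most $n$, with $N$ exits and priorities at most $M$, are connected by a number of steps polynomial in $n$ and $(M+2)^N$.

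## 1 Introduction

*Parity games* underlie model checking and synthesis for temporal specifications, and *stochastic parity games* play the same role for systems that also make random choices. In both, optimal strategies can be chosen positional [5, 8, 17]. Parity games have recently been shown to be solvable in polynomial time (see [6]). An algorithm for closed games does not, however, explain when one part of a game may be replaced by another.

That question belongs to the compositional theory of *string diagrams of parity games*, due to Watanabe, Eberhart, Asada and Hasuo [15]. Its components are *open* games, which have entrances and exits. Piedeleu [11] gave a complete set of equations for the semantics of [15]. That semantics distinguishes components that no context can tell apart. Watanabe [14] introduced the coarser semantics of *Pareto fronts*, and left its axiomatisation as future work.

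We solve this problem, and we solve it for stochastic games as well. The main difficulty is that probabilities and priorities interact. Let $z$ be a fair coin toss between two exits $x$ and $y$. Write $\langle m\rangle$ for a visit to priority $m$, and $\vee$ for a choice of Player $\exists$. In every context,

$$\langle 2\rangle z\ \le\ \langle 1\rangle z\ \vee\ \langle 2\rangle x .$$

Neither option on the right is always as good as the left side, and neither is any mixture of the two. The first has a worse priority, and any use of the second changes the exit distribution. The inequality holds for a different reason. If a context makes the priority in front of $z$ matter, then it sends both exits back to the entrance almost surely, through priorities below $2$. In that case $\langle2\rangle x$ wins. We show that this law and its dual are the only additions that the expected laws need.

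A second difficulty is the length of proofs. Removing the cycles of a game one at a time duplicates subgames, and normal forms can be exponentially large. Completeness alone therefore gives no useful bound on solving a game by equations. We show that for games without exits, polynomially many local steps suffice.

*Contributions.* All games are finite and turn-based, with rational probabilities.

- We extend the loop construction of [14] to a semantics of open stochastic parity games, and give laws that are sound in all contexts (§3).
- We prove that derivability, equality in this semantics, and contextual equivalence coincide (Thm. 13). Without random nodes they also coincide with equality of Pareto fronts, and finitely many equations suffice for each fixed set of priorities.
- We prove that every game without exits can be rewritten to its value by a derivation of polynomial size (Thm. 19). The derivation is computed in polynomial time from optimal strategies.
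- For open games without random nodes, we give derivations whose length is exponential only in the number of exits (Thm. 20).

### 1.1 Related Work

The closest result is Piedeleu's *diagrammatic calculus* [11]. It concerns games without random nodes, and its semantics separates $\langle1\rangle x\vee\langle2\rangle x$ from the contextually equivalent $\langle2\rangle x$. Our laws (L), (P) and (X1) are in the style of that calculus, as is the plan of reducing to games without cycles. To our knowledge, no complete axiomatisation of contextual equivalence was known, even without random nodes. We also know of no earlier polynomial bound for solving parity games by local equations.

*Queries* and the *loop construction* come from [14], which builds on the order-theoretic treatment of priorities in [13]. *Pareto curves* for string diagrams of Markov decision processes with reachability objectives are studied in [16]. Our queries combine the two settings: an exit may lead back to the entrance or yield a winning probability.

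The laws of random choice are Stone's *barycentric axioms* [12]. Their combination with one kind of nondeterministic choice is the theory of convex semilattices; see [4]. Eliminating one fixed-point variable at a time is *Gauss elimination*, used for Boolean equation systems in [10] and for quantitative fixed-point terms in [9]. In those settings the order of the fixed points is given in advance. In an open game, the context can close new cycles through priorities that are already present.

Our polynomial bound uses *end components* [7], and the idea of computing and then uncomputing from Bennett's *reversible simulation* [1].

## 2 Formal Problem Statement

We fix a set $\mathbb P=\{0,\dots,M\}$ of priorities, where $M\ge2$ is even. The *sub-priority order* is

$$M-1\prec M-3\prec\dots\prec1\prec0\prec2\prec\dots\prec M .$$

**Lemma 1** (cf. [13, 14]). *For $k\in\mathbb P$ let $E_k=\{m\in\mathbb P\mid\max(m,k)\text{ is even}\}$. The sets $E_0,\dots,E_M$ are distinct, and they are exactly the non-empty $\preceq$-upward-closed subsets of $\mathbb P$. Moreover $E_M=\mathbb P$.*

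*Proof.* The set $E_k$ is the upward closure of $k+1$ if $k$ is odd, of $0$ if $k=0$, and of $k-1$ otherwise. ∎

### 2.1 Stochastic Parity Games

We use binary symbols $\vee$, $\wedge$ and $+_p$ for rational $0<p<1$, unary symbols $\langle m\rangle$ for $m\in\mathbb P$, and constants $\top,\bot$.

**Definition 2** (open game). An *open game* consists of finite sets $V$ of nodes, $O$ of exits and $I$ of entrances. Each node is labelled by a symbol and has one outgoing edge for each argument of that symbol. Edges lead into $V\cup O$. An entrance is an edge without a source. The game is *closed* if $O=\emptyset$, and *coin-free* if no label is of the form $+_p$. Its *size* is the length of its encoding, with numbers in binary.

Player $\exists$ chooses the edge at $\vee$, and Player $\forall$ chooses at $\wedge$. At $+_p$, the first edge is taken with probability $p$. A node $\langle m\rangle$ has priority $m$, and all other nodes have priority $0$. Player $\exists$ wins at $\top$ and loses at $\bot$. She wins an infinite play if the largest priority visited infinitely often is even.

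The open parity games of [14] become coin-free games when edge priorities are turned into nodes and choices are made binary.

**Theorem 3** (positional determinacy [5, 17]). *In a closed game, both players have deterministic positional strategies that are optimal from every node. In particular, the value is both the max-min and the min-max, over positional strategies, of the probability that Player $\exists$ wins.*

### 2.2 String Diagrams and Local Moves

The operations of string diagrams place games side by side and connect exits to entrances. We work with the resulting graphs, so rearranging wires is free.

**Definition 4** (contextual equivalence). A *context* for games with entrances $I$ and exits $O$ is an open game $C$ with exits $I$ and entrances $O\uplus\{\mathit{start}\}$. The closed game $C[A]$ connects equally named ends of $C$ and $A$ through new $\langle0\rangle$-nodes. Its value from $\mathit{start}$ is $\mathrm{val}(C[A])$. We write $A\simeq B$ if $\mathrm{val}(C[A])=\mathrm{val}(C[B])$ for every $C$.

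A *law* $S=T$ is a pair of open games with the same exits. Each has a single entrance, which points to a node called its *root*. A term is read as a tree-shaped game whose exits are its variables. A bare variable $x$ is read as $\langle0\rangle x$.

**Definition 5** (move). Given a set of laws, a *move* is one of the following operations or its inverse.

- **(S1)** Delete a node with no incoming edge.
- **(S2)** Merge two nodes with the same label and the same successors.
- **(S3)** Delete a $\langle0\rangle$-node that is not its own successor, and redirect its incoming edges to its successor.
- **(Law)** For a law $S=T$, replace an occurrence of $S$ by $T$.

An *occurrence* is a copy of $S$ in which each exit has been identified with some target, and which is entered from outside only at the root. A target may be the root itself, but no other node of the copy. The replacement keeps the targets, and the new root takes the place of the old one.

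> **Problem Statement.** Find laws with a bounded number of nodes such that $A\simeq B$ holds exactly when a sequence of moves leads from $A$ to $B$. Bound the number of moves needed to reduce a closed game to its value.

## 3 Denotations, Queries, and Laws

### 3.1 Denotation of Open Games

Once both players have fixed positional strategies, a distribution and a single priority will describe what an entrance does.

**Definition 6** (atom). An *atom* over a set $X$ of variables is a pair $(m,\mu)$, where $m\in\mathbb P$ and $\mu$ is a rational distribution on $X\cup\{\top,\bot\}$. We identify a point $x$ with its Dirac distribution and with the atom $(0,x)$. For $a=(m,\mu)$, $b=(n,\nu)$ and $v\in X$, we define three operations.

- The *mixture* is $a+_pb=(\max(m,n),\,p\mu+(1-p)\nu)$.
- The *substitution* $a[b/v]$ is $a$ if $\mu(v)=0$. Otherwise it has priority $\max(m,n)$, and the mass $\mu(v)$ is redistributed according to $\nu$.
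- The *iteration* $a^{\dagger v}$ is $(m,\mu(\cdot\mid{\ne}v))$ if $\mu(v)<1$, where the bar denotes conditioning. If $\mu(v)=1$, it is $\top$ for even $m$ and $\bot$ for odd $m$.

**Definition 7** (outcome, query, denotation). Let $i$ be an entrance of $A$, and let $\sigma,\tau$ be positional strategies of Players $\exists,\forall$. The *outcome* $\mathrm{out}_i(\sigma,\tau)$ is the following atom $(m,\mu)$ over $O$. The number $\mu(o)$ is the probability of reaching the exit $o$. The numbers $\mu(\top)$ and $\mu(\bot)$ are the probabilities that no exit is reached and Player $\exists$ wins or loses, respectively. The priority $m$ is the largest one visited with positive probability, or $0$ if no node is visited.

A *query* $q$ assigns to each exit an atom over one new variable $*$, which stands for a return to the entrance. For an atom $a$ over $O$, let $a[q]$ result from substituting $q(o)$ for every $o$. Let $\|a\|_q$ be the probability of $\top$ in $a[q]^{\dagger *}$. The *denotation* of $A$ at $i$ is

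$$[\![A]\!]_i(q)=\max_\sigma\min_\tau\ \|\mathrm{out}_i(\sigma,\tau)\|_q ,$$

where $\sigma,\tau$ are positional. We omit $i$ when there is only one entrance.

**Lemma 8** (queries and contexts).

1. *For each $i$ and $q$ there is a context $C$ such that $\mathrm{val}(C[A])=[\![A]\!]_i(q)$ for all $A$ with the given entrances and exits.*
2. *If $A$ and $B$ have one entrance and $[\![A]\!]=[\![B]\!]$, then $A\simeq B$.*

*Proof.* First let $C$ be a context that has no $\vee$- or $\wedge$-nodes and enters $A$ only through $i$. Read its exit $i$ as $*$. Let $q(o)$ be the outcome of $C$ from $o$, and let $\lambda$ be the distribution of its outcome from $\mathit{start}$. We claim that

$$\mathrm{val}(C[A])=\lambda(\top)+\lambda(*)\,[\![A]\!]_i(q).\tag{1}$$

Fix positional $\sigma,\tau$ and cut the play into rounds at its passages through $i$. The rounds are independent and identically distributed, and $(m,\mu)=\mathrm{out}_i(\sigma,\tau)[q]$ is the outcome of one round.

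If $\mu(*)<1$, then almost surely some round does not return, and that round decides the winner. Player $\exists$ wins with probability $\mu(\top)/(1-\mu(*))$. If $\mu(*)=1$, then almost surely there are infinitely many rounds, and $m$ is the largest priority visited infinitely often. In both cases the winning probability from $i$ is $\|\mathrm{out}_i(\sigma,\tau)\|_q$. Thm. 3 now gives (1).

Every atom is the outcome of a tree of coins below one priority node. This proves part 1.

For part 2, let $C$ be arbitrary. Take a positional optimal strategy of Player $\exists$ in $C[A]$, and one of Player $\forall$ in $C[B]$. Fix the choices of both strategies at the nodes of $C$, and call the result $C'$. Then

$$\mathrm{val}(C[A])\le\mathrm{val}(C'[A])=\mathrm{val}(C'[B])\le\mathrm{val}(C[B]).$$

The equality follows from (1). Each inequality holds because the chosen optimal strategy is still available, while the opponent has been restricted. Exchanging $A$ and $B$ finishes the proof. ∎

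Call a query *pure* if every $q(o)$ is $\bot$ or has the form $(m,*)$. For a coin-free game and a pure query, the context in part 1 is the loop construction of [14]. It is shown in [14, §4.2] that the Pareto front determines the winning pure queries, and that the minimal winning pure queries determine the front. We need only this consequence.

**Proposition 9** ([14]). *Two coin-free games have the same Pareto front at $i$ if and only if their denotations at $i$ agree on all pure queries.*

### 3.2 The Laws

We write $s\le t$ for $s\wedge t=s$. The notation $[v=t]$ stands for the tree $t$ with each leaf $v$ replaced by an edge back to the root.

**Definition 10** (laws). We take all instances of the following schemes.

**(L)** The equations of bounded distributive lattices for $\vee,\wedge,\top,\bot$.

**(P)** Priorities:

$$\langle m\rangle\langle n\rangle x=\langle\max(m,n)\rangle x,\qquad\langle m\rangle\top=\top,\qquad\langle m\rangle\bot=\bot,$$

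$$\langle m\rangle(x\vee y)=\langle m\rangle x\vee\langle m\rangle y,\qquad\langle m\rangle(x\wedge y)=\langle m\rangle x\wedge\langle m\rangle y .$$

**(O)** Order: $\langle m\rangle x\le\langle n\rangle x$ whenever $m\preceq n$.

**(C)** Coins, where $r'=(1-p)r/(1-pr)$:

$$x+_px=x,\qquad x+_py=y+_{1-p}x,\qquad(x+_py)+_rz=x+_{pr}(y+_{r'}z),$$

$$(x\vee y)+_pz=(x+_pz)\vee(y+_pz),\qquad(x\wedge y)+_pz=(x+_pz)\wedge(y+_pz).$$

**(F)** Floating priorities: $(\langle m\rangle x)+_py=\langle m\rangle(x+_py)$.

**(R)** Recurrence, for even $e$ and odd $d$ with $|e-d|=1$:

$$\langle e\rangle(x+_py)\ \le\ \langle d\rangle(x+_py)\vee\langle e\rangle x,$$

$$\langle e\rangle(x+_py)\wedge\langle d\rangle x\ \le\ \langle d\rangle(x+_py).$$

**(X)** Loops, where $w_m$ is $\top$ for even $m$ and $\bot$ for odd $m$:

$$[\,v=(\langle m\rangle v\wedge x)\vee y\,]\ =\ (w_m\wedge x)\vee y,\tag{X1}$$

$$[\,v=(\langle m\rangle(v+_pz)\wedge x)\vee y\,]\ =\ (\langle m\rangle z\wedge x)\vee y.\tag{X2}$$

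The *coin-free calculus* consists of (S1)–(S3), (L), (P), (O) and (X1), applied to coin-free games. For fixed $M$ it has finitely many laws.

**Proposition 11** (soundness). *Every move preserves $\simeq$, and hence denotations.*

*Proof.* Moves (S1)–(S3) preserve the unfolding from each entrance, up to $\langle0\rangle$-nodes that do not affect the winner of any play.

For the laws, Lem. 8 reduces the claim to equality of denotations. A lattice combination of atoms denotes the corresponding max-min combination of their values, which proves (L). Lem. 1 proves (O).

In (P), (C), (F) and (X), the two sides offer the players the same choices between outcomes, except for the irrelevant priority in $(m,\top)$ and $(m,\bot)$. For example, consider the left side of (X2). Player $\exists$ may choose $y$. Otherwise Player $\forall$ may choose $x$. If both continue, the outcome is $(m,z)$.

For (R), fix $q$, and put $z=x+_py$ and $z[q]=(k,\mu)$. If $\mu(*)<1$ or $k\ge\max(e,d)$, then $\langle e\rangle z$ and $\langle d\rangle z$ have the same value, and both inequalities hold. Otherwise $q(x)=(k',*)$ with $k'\le k\le\min(e,d)$. Then $\langle e\rangle x$ has value $1$ and $\langle d\rangle x$ has value $0$, and again both hold. ∎

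**Remark 12.** The scheme (R) does not follow from the others. Multiplying all priorities, and $M$, by $3$ turns each of the other laws into a law. It turns an instance of (R) into $\langle0\rangle z\le\langle3\rangle z\vee\langle0\rangle x$, where $z=x+_py$. This fails for $q(x)=(1,*)$ and $q(y)=(2,*)$.

## 4 Completeness for Open Games

**Theorem 13** (completeness). *For open games $A,B$ with the same entrances and exits, the following are equivalent:*

1. *$A\simeq B$;*
2. *$[\![A]\!]_i=[\![B]\!]_i$ for every entrance $i$;*
3. *a sequence of moves leads from $A$ to $B$.*

*If $A$ and $B$ are coin-free, these are also equivalent to each of the following:*

4. *$A$ and $B$ have the same winner in every coin-free context;*
5. *$A$ and $B$ have the same Pareto fronts;*
6. *a sequence of moves of the coin-free calculus leads from $A$ to $B$.*

We first remove all cycles. We then turn an underivable inequality between terms into a query that refutes it.

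### 4.1 Removing Cycles

A *term derivation* is a sequence of term rewritings by $\langle0\rangle x=x$ and the laws other than (X). We use three facts about term derivations.

**(T1)** Every operation preserves $\vee$ and $\wedge$ in each argument, and is therefore monotone. With $x+_px=x$, this gives $x\wedge y\le x+_py\le x\vee y$.

**(T2)** The first three laws of (C) reorder and reassociate a tree of coins and combine equal leaves. Hence trees with the same distribution are provably equal. We regard an atom $(m,\mu)$ as a term $\langle m\rangle\mu$ with one leaf for each point of the support. By (P) and (F), mixture and substitution of atoms agree with these operations on terms. For supports of bounded size, these derivations have bounded length and need boundedly many arithmetic operations on probabilities.

**(T3)** By (T1) and (T2), every term is provably equal to a lattice combination of atoms over its variables.

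A *system* consists of finitely many equations $v=t_v$ and one term for each entrance. The terms may contain exits and the defined variables $v$. A system describes the game made of the trees of its terms, where a leaf $v$ is an edge to the root of $t_v$. Every game is described by a system with one variable for each node.

**Lemma 14.** *Each of the following operations on systems, and its inverse, can be performed by a number of moves polynomial in the size of the terms involved:*

1. *perform one step of a term derivation;*
2. *replace an occurrence of $u$ outside $t_u$ by $t_u$;*
3. *delete an equation whose variable occurs in no term;*
4. *replace an atom $a$ in $t_v$ that has only $\vee$ and $\wedge$ above it by $a^{\dagger v}$.*

*Proof.* Move (S2) merges equal subtrees from the leaves upwards, and its inverse separates a shared tree from the root downwards. Move (S1) deletes or creates unused trees. This gives parts 2 and 3.

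For part 1, merge the subtrees that instantiate the same variable of the law, and create any that are missing. Apply the law, and restore the tree shape. Move (S3) handles bare variables and $\langle0\rangle x=x$.

For part 4, suppose that $v$ occurs in $a$, since otherwise there is nothing to do. Treat this occurrence of $a$ as a single symbol. Distributivity along the path to the root rewrites $t_v$ as $(a\wedge s)\vee s'$. By (T2), we may write $a$ as $\langle m\rangle v$ or as $\langle m\rangle(v+_p\nu)$. Apply (X1) or (X2), and then undo the rewriting by distributivity. The terms $s,s'$ may contain $v$, because an occurrence of a law may be re-entered at its root. ∎

**Lemma 15.** *Every open game can be transformed into one in which each entrance leads to a lattice combination of atoms over the exits. For coin-free games, the coin-free calculus suffices.*

*Proof.* Choose an equation $v=t_v$ and write $t_v$ as a lattice combination of atoms. Apply Lem. 14(4) to each atom, after which $t_v$ does not contain $v$. Replace all occurrences of $v$ by $t_v$, and delete the equation. Repeat until no equation is left, and apply (T3). No step introduces a coin into a coin-free game. ∎

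### 4.2 From Prime Filters to Queries

The terms over $O$, modulo term derivations, form a bounded distributive lattice. Fix a prime filter $\mathcal F$ of this lattice. Thus membership in $\mathcal F$ is a truth assignment that respects $\vee,\wedge,\top,\bot$. By (T1), both $\mathcal F$ and its complement are closed under every $+_p$.

For a term $s$, the set $\{m\mid\langle m\rangle s\in\mathcal F\}$ is upward closed by (O). Define the *level* $\ell(s)$ to be $k$ if this set is $E_k$, and $M$ if it is empty. There are two cases.

- If $\ell(s)=M$, then membership of $\langle m\rangle s$ in $\mathcal F$ does not depend on $m$.
- If $\ell(s)<M$, then $\langle M\rangle s\in\mathcal F$ and $\langle M-1\rangle s\notin\mathcal F$.

By (P), $\ell(\top)=\ell(\bot)=M$.

**Lemma 16.** $\ell(s+_pt)=\max(\ell(s),\ell(t))$.

*Proof.* Let $k<M$, and write $\{k,k+1\}=\{e,d\}$ with $e$ even. For any term $r$,

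$$\ell(r)\le k\iff\langle e\rangle r\in\mathcal F\ \text{ and }\ \langle d\rangle r\notin\mathcal F.\tag{2}$$

Indeed, if $\ell(r)\le k$, then these memberships are decided by the parities of $e$ and $d$. If $\ell(r)\ge k+1$, the two memberships agree.

Suppose that $s$ and $t$ satisfy the right side of (2). Then so does $s+_pt$, because $\langle m\rangle(s+_pt)=\langle m\rangle s+_p\langle m\rangle t$ and both $\mathcal F$ and its complement are closed under $+_p$.

Conversely, suppose that $s+_pt$ satisfies it. The first law of (R) gives $\langle e\rangle s\in\mathcal F$, and the second gives $\langle d\rangle s\notin\mathcal F$. The same holds for $t$ by commutativity.

Hence, for every $k<M$, we have $\ell(s+_pt)\le k$ exactly when $\ell(s),\ell(t)\le k$. ∎

**Lemma 17** (separation). *For every finite set $\mathcal A$ of atoms over $O$, there are a query $q$ and a number $0<\theta<1$ such that $\|a\|_q>\theta$ for $a\in\mathcal A\cap\mathcal F$, and $\|a\|_q<\theta$ for $a\in\mathcal A\setminus\mathcal F$.*

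*Proof.* Let $T$ be the set of exits of level below $M$, and let $U=(O\setminus T)\cup\{\top,\bot\}$. For $o\in T$, put $q(o)=(\ell(o),*)$.

*Atoms supported in $T$.* Let $a=(m,\mu)$ with $\mu(U)=0$. By Lem. 16, $\ell(\mu)$ is the largest level in the support of $\mu$. Hence $a\in\mathcal F$ exactly when $\max(m,\ell(\mu))$ is even. So $\|a\|_q$ is $1$ if $a\in\mathcal F$, and $0$ otherwise.

*The other atoms.* Let $a=(m,\mu)$ with $\mu(U)>0$, and put $\rho_a=\mu(\cdot\mid U)$. We claim that

$$a\in\mathcal F\iff\rho_a\in\mathcal F.\tag{3}$$

By Lem. 16, both $\mu$ and $\rho_a$ have level $M$, so priorities do not affect their membership. This proves (3) if $\mu=\rho_a$.

Otherwise $\mu=\rho_a+_p\nu$, where $\nu$ is supported in $T$ and so $\ell(\nu)<M$. If $\rho_a\in\mathcal F$, then $\langle M\rangle\rho_a$ and $\langle M\rangle\nu$ are in $\mathcal F$, and so is $\langle M\rangle\mu$. If $\rho_a\notin\mathcal F$, then $\langle M-1\rangle\rho_a$ and $\langle M-1\rangle\nu$ are outside $\mathcal F$, and so is $\langle M-1\rangle\mu$. This proves (3).

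*Linear separation.* Split the finite set consisting of $\top$, $\bot$ and these $\rho_a$ into the part $R^+$ inside $\mathcal F$ and the part $R^-$ outside it. Let $G$ be the set of $g\in[0,1]^U$ with $g(\top)=1$ and $g(\bot)=0$. We claim that some rational $g\in G$ satisfies

$$\min_{\rho\in R^+}\rho\cdot g\ >\ \max_{\rho'\in R^-}\rho'\cdot g.\tag{4}$$

Suppose not. By the minimax theorem for rational polytopes, there are rational convex combinations $\rho$ of $R^+$ and $\rho'$ of $R^-$ with $\rho\cdot g\le\rho'\cdot g$ for all $g\in G$. Closure under mixtures gives $\rho\in\mathcal F$ and $\rho'\notin\mathcal F$.

Choose $g(o)=1$ at the exits where $\rho(o)>\rho'(o)$, and $g(o)=0$ at the other exits. We obtain

$$\rho(\top)+\sum_{o\in O\setminus T}\max\big(0,\rho(o)-\rho'(o)\big)\le\rho'(\top).$$

Therefore $\rho$ can be turned into $\rho'$ in two stages. First move the surplus at each exit to $\top$. Then move mass from $\bot$ to the other points. Both stages increase the term, by (T1) and (T2). So $\rho\le\rho'$ is derivable, contradicting $\rho\in\mathcal F$ and $\rho'\notin\mathcal F$.

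Take $g$ as in (4), and take $\theta$ strictly between the two sides. For $o\in O\setminus T$, let $q(o)$ yield $\top$ with probability $g(o)$ and $\bot$ otherwise. Then $\|a\|_q=\rho_a\cdot g$ whenever $\mu(U)>0$, and (3) completes the proof. ∎

*Proof of Thm. 13.* Prop. 11 gives (3)⇒(1), and Lem. 8 gives (1)⇒(2).

Assume (2). By Lem. 15 and soundness, we may suppose that each entrance leads to lattice combinations of atoms $s$ in $A$ and $t$ in $B$, with $[\![s]\!]=[\![t]\!]$. Suppose that $s\le t$ has no term derivation. By the prime filter theorem for distributive lattices [2], some prime filter contains $s$ but not $t$. Apply Lem. 17 to the atoms of $s$ and $t$. It gives $[\![s]\!](q)>\theta>[\![t]\!](q)$, a contradiction. By symmetry $s=t$ is derivable, and Lem. 14 gives (3).

For coin-free games, (6)⇒(3) and (1)⇒(4) are immediate. Pure queries give coin-free contexts, so Prop. 9 gives (4)⇒(5).

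For (5)⇒(6), repeat the argument above in the lattice of coin-free terms modulo the coin-free calculus. Every atom is now equal to $\top$, $\bot$ or some $\langle m\rangle o$. Given a prime filter $\mathcal F$, put $q(o)=(k,*)$ if $\{m\mid\langle m\rangle o\in\mathcal F\}=E_k$, and $q(o)=\bot$ if this set is empty. This pure query gives value $1$ to the atoms in $\mathcal F$ and value $0$ to the others. So it separates $s$ from $t$, contradicting Prop. 9. ∎

**Corollary 18.** *Contextual equivalence of open games is coNP-complete.*

*Proof.* If $[\![A]\!]_i\ne[\![B]\!]_i$, apply Lem. 17 to the atoms of the two terms $\bigvee_\sigma\bigwedge_\tau\mathrm{out}_i(\sigma,\tau)$ and a prime filter that separates these terms. Each atom has polynomial length. The linear program behind (4) therefore has a solution of polynomial length.

The resulting query, together with optimal positional strategies in the two closed games, certifies inequivalence. Optimality is checked in polynomial time by solving Markov decision processes with parity objectives [5].

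For hardness, two lattice terms are equivalent exactly when they define the same monotone Boolean function. Deciding this is coNP-hard [3]. ∎

## 5 Solving String Diagrams by Short Derivations

For rational $0<c<1$, let $\underline c$ be the term $\top+_c\bot$. Put $\underline0=\bot$ and $\underline1=\top$.

**Theorem 19** (closed games). *A closed game of size $n$ can be transformed into the game in which each entrance leads to $\underline c$, where $c$ is its value. This takes $n^{O(1)}$ moves, and all intermediate games have size $n^{O(1)}$. The moves can be computed in polynomial time from optimal positional strategies of both players. For coin-free games, the coin-free calculus suffices.*

Positional winning strategies of parity games can be computed in polynomial time [6, Thm. 1]. So in the coin-free case, the derivation can be found in polynomial time from the game alone.

**Theorem 20** (open coin-free games). *Two equivalent coin-free games of size at most $n$ with $N$ exits are connected by a number of moves of the coin-free calculus that is polynomial in $n$ and $(M+2)^N$.*

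By the hardness part of Cor. 18, this bound cannot be made polynomial in $n$ alone unless $\mathrm{NP}=\mathrm{coNP}$.

### 5.1 Recording Bounds

A local law cannot simply delete an edge that an optimal strategy avoids, since that edge may matter in another context. Instead, we prove upper bounds on the nodes and record them in the game as redundant conjuncts.

**Definition 21** (bound derivation). A *bound derivation* for a system $\{v=t_v\}$ is a sequence of inequalities $v\le s$, each obtained by one of these rules.

- **(B1)** $v\le t_v$.
- **(B2)** From $v\le s$ and a term derivation of $s\le s'$, infer $v\le s'$.
- **(B3)** From $v\le s[u]$ and $u\le s'$ with $u\ne v$, infer $v\le s[s']$. The brackets mark one occurrence.
- **(B4)** From $v\le a\vee s$ with $a$ an atom, infer $v\le a^{\dagger v}\vee s$.

Its size is the total size of its terms, including those in the term derivations. Derivations of lower bounds are defined dually.

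**Lemma 22** (recording). *Take a bound derivation. For each $v$, let $F_v$ be the meet of some of the bounds derived for $v$. Then $\{v=t_v\}$ can be transformed into $\{v=t_v\wedge F_v\}$ by a number of moves polynomial in the sizes of the system and the derivation. Dually, lower bounds can be recorded as disjuncts.*

*Proof.* Let $W_v$ be the meet of all bounds derived for $v$. For arbitrary terms $e_v$, we transform

$$\{v=t_v\wedge e_v\}\quad\text{into}\quad\{v=t_v\wedge e_v\wedge W_v\}.\tag{5}$$

We add the bounds one at a time as conjuncts, using Lem. 14.

For (B1), use idempotence. For (B2), use the given derivation of $s=s\wedge s'$. For (B4), duplicate the conjunct $a\vee s$ and apply Lem. 14(4) to the copy.

For (B3), let $r$ be the current right side of the equation for $u$. It has $s'$ as a conjunct, so $r=r\wedge s'$. Unfold the marked occurrence of $u$, and use (T1):

$$s[u]\ \longrightarrow\ s[r]=s[r\wedge s']=s[r]\wedge s[s'].$$

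Then fold the first conjunct back to $s[u]$.

Each bound costs polynomially many moves, and leaves the system unchanged except for the new conjunct. This proves (5).

Now perform (5) with $e_v=\top$. Since $W_v=F_v\wedge W_v$, we can then perform (5) backwards with $e_v=F_v$. ∎

### 5.2 Short Bounds for Markov Decision Processes

Fixing the strategy of Player $\forall$ leaves a Markov decision process. Exact elimination of its states can still produce too many actions. We will therefore enlarge the sets of actions to polytopes that have few vertices.

A *process* on a finite set $V$ gives each state $v$ a finite non-empty set $\mathcal A_v$ of atoms over $V$, called its *actions*. Each support has at most two points. An *end component* is a non-empty set of actions with the following property: if $K$ is the set of their states, then their supports lie in $K$ and they make $K$ strongly connected. Distinct maximal end components have disjoint sets of states.

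**Proposition 23.** *Take a process and a rational vector $c\in[0,1]^V$, extended by $c_\top=1$ and $c_\bot=0$. Suppose that*

1. *$\mu\cdot c\le c_v$ for every $(m,\mu)\in\mathcal A_v$, and*
2. *the largest priority of every end component is odd.*

*From the bounds $v\le\bigvee\mathcal A_v$, one can compute in polynomial time a bound derivation of $v\le\underline{c_v}$ for all $v$.*

*The dual statement holds for lower bounds and meets, with $\ge$ in condition 1 and "even" in condition 2.*

*Proof.* We proceed in five steps.

*Step 1: regions.* We build a tree of *regions*. A region $K$ has a set of states, also written $K$, a set of actions, and a *ceiling* $k_K$. The root has the states $V\cup\{\top,\bot\}$, all actions, and ceiling $\infty$. The children of $K$ are the maximal end components among the actions of $K$ of priority below $k_K$. The ceiling of a child is its largest priority, which is odd. Ceilings decrease strictly along branches, so the tree has polynomial size.

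The vector $c$ is constant on every region other than the root. Indeed, by condition 1, the states of an end component at which $c$ is least are closed under its actions. By strong connectivity they are all of its states.

The *blocks* of $K$ are the state sets of its children and the singletons of its remaining states. An action of $K$ is *loose* if it has priority below $k_K$ and belongs to no child. We list the blocks so that every loose action reaches an earlier block with positive probability.

To see that this is possible, suppose that every block not yet listed has a loose action supported on unlisted blocks. Choose one such action for each block, and take a bottom strongly connected component of the resulting graph on blocks. Its chosen actions, together with the actions of the children in it, form an end component. This contradicts looseness. So some unlisted block has no such action, and we list it next. At the root we list $\top$ and $\bot$ first.

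For $v\in K$, let $K_{<v}$ be the union of the blocks of $K$ listed before the block of $v$. Order $V$ lexicographically along the tree, so that $u\in K_{<v}\cap V$ implies $u<v$.

*Step 2: safe atoms.* Let $\eta$ be the least positive probability in the process. An atom $(m,\mu)$ is *$K$-safe at $v\in K$* if $\mu$ is supported in $K$, satisfies $\mu\cdot c\le c_v$, and

$$m=k_K\qquad\text{or}\qquad\big(m<k_K\ \text{ and }\ \mu(K_{<v})\ge\eta\big).$$

It is *safe at $v$* if it is $K$-safe for some $K$. Every action is safe at its state, as witnessed by the deepest region that contains the action.

Fix $v$, $K$ and $m\le k_K$. The distributions $\mu$ for which $(m,\mu)$ is $K$-safe at $v$ form a polytope, cut out of a simplex by at most two inequalities. Its vertices therefore have supports of size at most three. There are polynomially many of them, and their entries have polynomial length.

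Call $(m,\mu)$ a *generator at $v$* if $\mu$ is such a vertex and $m$ is $0$ or occurs in the process. No other priorities will arise. A safe atom with support $S$ lies in the face of its polytope supported in $S$. It is thus a mixture of at most $|S|$ generators supported in $S$. By (T1), it is provably below their join.

*Step 3: iteration preserves safety.* Let $a=(m,\mu)$ be $K$-safe at $v$. Suppose that $\mu(v)<1$. Conditioning on leaving $v$ preserves $\mu\cdot c\le c_v$ and does not decrease $\mu(K_{<v})$. Hence $a^{\dagger v}$ is $K$-safe at $v$.

If $\mu(v)=1$, then $\mu(K_{<v})=0$, so $m=k_K$ is odd. Hence $a^{\dagger v}=\bot$, which is safe at $v$ for the root region.

*Step 4: substitution preserves safety up to mixtures.* Let $a=(m,\mu)$ be $K$-safe at $v$, and let $u>v$ lie in the support of $\mu$. Let $b=(n,\nu)$ be $K'$-safe at $u$, with $\nu(u)=0$. We claim that $a[b/u]$ is a mixture of at most two atoms that are safe at $v$. Both $K$ and $K'$ contain $u$, so they are comparable in the tree.

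Suppose that $K'$ is $K$ or a descendant of $K$. Then $a[b/u]$ is supported in $K$ and has priority at most $k_K$. Its expectation of $c$ is at most $\mu\cdot c$, because $\nu\cdot c\le c_u$. Its mass on $K_{<v}$ is at least $\mu(K_{<v})$, because $u\notin K_{<v}$. Hence it is $K$-safe at $v$.

Suppose that $K'$ is a proper ancestor of $K$. Then $u$ and $v$ lie in the same block of $K'$, so $K'_{<u}=K'_{<v}$. Also $c_u=c_v$ and $m\le k_K<k_{K'}$. Hence $b'=(\max(m,n),\nu)$ is $K'$-safe at $v$. If $\mu(u)=1$, then $a[b/u]=b'$. Otherwise

$$a[b/u]=b'+_{\mu(u)}a',\qquad a'=\big(m,\mu(\cdot\mid{\ne}u)\big).$$

The atom $a'$ is $K$-safe at $v$, since $c$ is constant on $K$ and $u\notin K_{<v}$. This proves the claim.

*Step 5: elimination.* We treat the states in decreasing order and maintain the following invariant.

> Just before $u$ is treated, each $v\le u$ has a derived bound that is a join of distinct generators at $v$, none of which mentions a state above $u$.

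Step 2 establishes the invariant for the largest state.

To treat $u$, apply (B4) to each atom of its bound. This gives $u\le\bigvee\mathcal B_u$. By Step 3, the atoms of $\mathcal B_u$ are safe at $u$, and they mention only states below $u$.

For each $v<u$, substitute this bound for $u$ by (B3), and distribute by (T1). We obtain a join of atoms $a[b/u]$, each with a support of size at most five. By Steps 4 and 2, each of them is below a join of boundedly many generators at $v$ that mention only states below $u$. Rule (B2) restores the invariant.

Every bound so far has polynomially many atoms. In each round, all probabilities are obtained by boundedly many arithmetic operations from those of the generators. Their lengths therefore do not accumulate over the rounds.

Finally, go through the states in increasing order. In $u\le\bigvee\mathcal B_u$, replace each state $v<u$ by its bound $\underline{c_v}$. By (C), (F) and (P), an atom $(m,\mu)$ becomes $\underline{\mu\cdot c}$. By safety, this is below $\underline{c_u}$. We obtain $u\le\underline{c_u}$.

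For the dual statement, reverse the inequalities between terms and between values of $c$. Parity matters only in Step 3, where an even ceiling now yields $\top$. ∎

*Proof of Thm. 19.* Describe the game by a system $\{v=t_v\}$ with one variable for each node. Let $\sigma,\tau$ be optimal positional strategies, and let $c_v$ be the value of $v$. These values are winning probabilities in the Markov chain given by $\sigma$ and $\tau$, so they can be computed in polynomial time.

Define a process as follows.

- A $\vee$-node has its two successors as actions.
- A $\wedge$-node has the successor chosen by $\tau$ as its only action.
- Any other node has the atom $t_v$ as its only action.
- As an exception, a node with $c_v=1$ has only the action $\top$.

In each case $t_v\le\bigvee\mathcal A_v$ has a derivation of bounded length.

Condition 1 of Prop. 23 holds because $\tau$ is optimal. For condition 2, suppose that an end component had an even largest priority. By using its actions in turn at each state, Player $\exists$ would win almost surely against $\tau$. Its states would then have value $1$. But such states have only the action $\top$, and so lie in no end component.

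Prop. 23 and Lem. 22 now transform the system into $\{v=t_v\wedge\underline{c_v}\}$.

Apply the dual argument to this system. Use $\sigma$ at $\vee$-nodes and both successors at $\wedge$-nodes. Give every node the further action $\underline{c_v}$, and let nodes with $c_v=0$ have only the action $\bot$. The further actions satisfy condition 1 with equality and lie in no end component. We obtain

$$v=(t_v\wedge\underline{c_v})\vee\underline{c_v},$$

which becomes $v=\underline{c_v}$ by absorption. Substitute these constants at the entrances and delete the equations.

If the game is coin-free, then $c$ takes values in $\{0,1\}$ and all distributions that arise are Dirac. These are already vertices of their polytopes, so no coin is introduced. ∎

### 5.3 Open Games without Coins

A *result* is $\bot$ or a meet of atoms $\langle m\rangle o$ with distinct exits $o$, where the empty meet is $\top$. These are the results of [14], written as terms. Dually, a *clause* is $\top$ or a join of such atoms. There are $Q=(M+2)^N+1$ results and as many clauses. By (O), every meet of coin-free atoms over $O$ reduces to a result, and every join to a clause.

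*Proof of Thm. 20.* We use two observations.

*(a) Comparing results.* Let $r$ be a result and $s$ a join of results, with $[\![r]\!]\le[\![s]\!]$. This includes the case where $s$ is a clause. Then $r\le s$ has a term derivation of polynomial size.

This is clear for $r=\bot$. Otherwise Lem. 1 gives a pure query under which $\langle n\rangle o$ wins exactly when $r$ contains some $\langle m\rangle o$ with $m\preceq n$. The result $r$ wins under this query, so some result $r'$ of $s$ does too. Then $r\le r'$ follows from (O).

*(b) One-player elimination.* Suppose that all right sides of a coin-free system are joins of atoms. The elimination in Lem. 15 then produces only joins of atoms, and there are polynomially many distinct atoms. Eliminating $v$ last therefore computes, in polynomially many steps, a clause equivalent to the game started at $v$. These steps are also instances of (B2)–(B4). The dual holds for meets and results.

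Now let $A$ be coin-free and described by $\{v=t_v\}$, with one variable for each node. Write $[\![A]\!]_v$ for its denotation from $v$.

For a positional strategy $\tau$ of Player $\forall$, let $U_v^\tau$ be the clause that (b) gives after fixing $\tau$. Let $F_v$ be the meet of the distinct clauses $U_v^\tau$. By Thm. 3 and Lem. 8, $[\![F_v]\!]=[\![A]\!]_v$. There are at most $Q$ such clauses for each $v$, and each bound $v\le U_v^\tau$ has a polynomial derivation by (b). Lem. 22 therefore transforms $A$ into

$$\{v=t_v\wedge F_v\}.\tag{6}$$

Next fix a positional strategy $\sigma$ of Player $\exists$. Let $A^\sigma=\{v=t_v^\sigma\}$ be the resulting system, and let $r_v^\sigma$ be its result at $v$. Since $[\![r_v^\sigma]\!]\le[\![F_v]\!]$, observation (a) gives short derivations, for the system (6), of the bounds $v\ge t_v^\sigma\wedge r_v^\sigma$.

The system $\{v=t_v^\sigma\wedge r_v^\sigma\}$ is equivalent to $A^\sigma$ at every variable. To see this, apply the transformation (6) to $A^\sigma$ with every variable as an entrance. The added conjuncts are equivalent to the $r_v^\sigma$. Hence the dual of (b) derives $v\ge r_v^\sigma$ in polynomial size.

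Let $F'_v$ be the join of the distinct results $r_v^\sigma$, so that $[\![F'_v]\!]=[\![A]\!]_v$. The dual of Lem. 22 transforms (6) into

$$\{v=(t_v\wedge F_v)\vee F'_v\}.$$

Multiply out $F_v$ one clause at a time, reducing meets to results and deleting duplicates. At most $Q$ results remain after each round. By (a), this gives a short derivation of $F_v\le F'_v$. Absorption then gives $v=F'_v$.

Finally, delete the results of $F'_v$ that lie below others, substitute at the entrances, and delete the equations. By (a), the remaining results are exactly the maximal results whose denotations lie below $[\![A]\!]_v$. They depend only on the denotation, so equivalent games reach the same form, up to reordering joins and meets. Every stage takes a number of moves polynomial in $n$ and $Q$. ∎

## 6 Conclusion

Contextual equivalence of finite stochastic parity games with rational probabilities is generated by laws with a bounded number of nodes. Without coins it is equality of Pareto fronts. With coins, the recurrence laws (R) supply what the laws of choice, probability and priorities miss. Closed games reach their values in polynomially many moves. Equivalent coin-free open games are connected by a number of moves exponential only in the number of exits.

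Thm. 19 takes optimal strategies as input, so it is a bound on proofs and not a new algorithm for solving games. It would be interesting to find short derivations by rewriting alone. We have also proved no comparable bound for stochastic games with a fixed positive number of exits.

Another direction is the stochastic mean-payoff objective. There, a context can attach arbitrarily large rewards to a return, so the finite scale of levels used in Lem. 16 would need a replacement.
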